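# Sharp bounds on the number of junction trees needed to reach a decomposable graph sequentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *junction-tree expander* of Olsson, Pavlenko and Rios builds a decomposable graph one vertex at a time. It can produce every such graph, but not from every intermediate junction tree. We determine how many trees must be kept, in the worst case, to arrive with probability $2/3$ at an $n$-vertex graph that is revealed in an order which the sampler does not control. The number is $(n/\log n)^n$ up to a factor $e^{O(n)}$, and the lower bound holds already for forests. If $b=o(n)$ links may be replaced before each expansion, its logarithm is asymptotic to $n\log(n/(b+1))$. For a uniformly random order, without link replacements, the number is $n^{(1/4+o(1))n}$.

For a single expansion we find the exact constant. Every decomposable graph on $n$ vertices has a random junction tree from which any given decomposable one-vertex extension can be reached with probability at least $4^{-n/5}$. This is optimal when $n\ge10$ is a multiple of five. The lower bounds apply to the number of particles in *sequential Monte Carlo* with a common vertex order and a target concentrated on one graph. The upper bounds concern reachability only.

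## 1 Introduction

Decomposable graphs describe those conditional-independence structures whose distributions factorise over cliques and separators, and junction trees are the usual way of storing them [2, 8]. Since Green and Thomas [5], many samplers for Bayesian structure learning have taken a junction tree as their state, because decomposability is then easy to maintain.

Olsson, Pavlenko and Rios [11] made this approach sequential. Their *junction-tree expander* (JTE) adds a vertex to the underlying graph by operating on a subtree of the current junction tree. They show that its transition probabilities are explicit and that, applied repeatedly, it produces every junction tree with positive probability. These properties support a sequential Monte Carlo (SMC) sampler [3] and, in [12], a particle Gibbs sampler.

The support theorem of [11] concerns complete runs. A particle that has the correct graph on the first $m$ vertices may still carry a junction tree from which the correct graph on all $n$ vertices cannot be obtained. We ask how far the theorem can be strengthened: can a small set of junction trees keep every continuation of the graph available? We give three answers, each with a lower and an upper bound.

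First, to keep every one-vertex extension of an $n$-vertex graph available, $\lceil n4^{n/5}\rceil$ trees always suffice and $4^{n/5}$ may be necessary (Theorem 1). The upper bound uses a new distribution on junction trees. The uniform distribution can be worse by a factor $n^{(1-o(1))n}$.

Second, a sampler that is shown a graph vertex by vertex needs, in the worst case, $(n/\log n)^n$ trees up to a factor $e^{O(n)}$ (Theorem 2). The lower bound holds however the expansions are chosen. The requirement remains superexponential if $o(n)$ links may be replaced at each step, even after the new vertex has been seen.

Third, a uniformly random vertex order, common to all trees, lowers the worst case to $n^{(1/4+o(1))n}$ (Theorem 3). This is attained by a path with one additional vertex joined to all others, for which a naive sampler on graphs needs only $n^5$ particles.

The closest earlier observation is that of Green and Thomas [5, Section 2.1]. They note that a fixed junction tree of the edgeless graph offers only $n-1$ of the $\binom n2$ single-edge additions, and they suggest occasionally redrawing the tree uniformly by the method of [13]. Elmasri [4] characterises multi-edge changes that preserve decomposability by the existence of a suitable junction tree. Klavík et al. [7] study the complexity of deciding whether one given subtree representation can be extended. Incremental algorithms such as [1] keep one tree and are free to restructure it. We know of no earlier bounds on the number of trees needed to cover all extensions.

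Section 2 fixes the terminology. Sections 3 and 4 treat one expansion and a complete run, respectively. Section 5 draws the consequences for SMC, and Section 6 discusses the scope of the results. The proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Graph theory

A *clique* is a maximal complete set of vertices. A *junction tree* of a graph $G$ is a tree whose *nodes* are the cliques of $G$ and in which the nodes containing any given complete set form a subtree. Its edges are called *links*, and the *separator* of a link is the intersection of its ends, which may be empty. We write $\mathsf J(G)$ for the set of junction trees of $G$, put $\mu(G)=|\mathsf J(G)|$, and denote the graph of a junction tree $T$ by $g(T)$.

A graph is *decomposable* if it has a junction tree. Induced subgraphs of decomposable graphs are decomposable, and all junction trees of a graph have the same multiset of separators [2, 8].

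In a rooted junction tree, $s(c)$ denotes the separator between a node $c$ and its parent. The *residual* of $c$ is $c\setminus s(c)$, and the residual of the root is the root itself. The residuals are nonempty and partition the vertex set, so there are no more nodes than vertices. For a complete set $s$, we let $\operatorname{top}(s)$ be the node containing $s$ that is nearest to the root. Thus $\operatorname{top}(\emptyset)$ is the root, and a vertex $v$ lies in the residual of $\operatorname{top}(v)$.

### 2.2 Expansions and collapses

To add a vertex $y$ to a junction tree $T$, the JTE first draws a subtree $T'$. If $T'$ is empty, it adds the node $\{y\}$ and redraws all links with empty separator.

Otherwise it chooses, for each node $c$ of $T'$, a set $d\subseteq c$ that contains all separators of $T'$ at $c$ and equals none of them. It creates the nodes $d\cup\{y\}$ and transfers the links of $T'$ to them. If $d=c$, the new node takes the place of $c$. If $d\ne c$, it is linked to $c$ and may take over any other links of $c$ whose separators lie in $d$. Every such choice has positive probability and yields a junction tree [11, Theorem 1].

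We mostly read this operation backwards.

**Definition 1.** Let $T_+$ be a junction tree of a graph with at least two vertices, one of which is $y$. A *collapse* of $T_+$ at $y$ is obtained by treating each node $d\cup\{y\}$, $y\notin d$, as follows. If some neighbour contains $d$, contract the node into one such neighbour. Otherwise relabel it $d$.

For $T\in\mathsf J(g(T_+)-y)$, we call $T_+$ an *expansion* of $T$ if either

- $T$ is a collapse of $T_+$ at $y$, or
- $y$ is isolated and the two trees have the same links with nonempty separator.

The expansions are exactly the possible transitions of the JTE. Every transition is an expansion by the description above. The converse is immediate for isolated $y$, and is [11, Theorem 3(ii)] otherwise.

### 2.3 Notational convention

For a graph $G$ with vertices $y_1,\dots,y_n$, we put $V_m=\{y_1,\dots,y_m\}$ and $G_m=G[V_m]$. Logarithms are natural, and limits are taken as $n\to\infty$.

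## 3 Expanding by one vertex

Let $G$ be decomposable. We call a vertex set $A$ *admissible* if the graph $G^A$, obtained by adding a vertex with neighbourhood $A$, is decomposable. A tree $T\in\mathsf J(G)$ *reaches* $A$ if it has an expansion in $\mathsf J(G^A)$. Every tree reaches $\emptyset$. Every admissible set is reached by some tree, namely by a collapse of any junction tree of $G^A$.

An *$A$-core* of $T$ is a subtree whose separators all lie in $A$ and whose nodes are mapped bijectively onto the cliques of $G[A]$ by $c\mapsto c\cap A$.

**Proposition 1.** *A junction tree reaches a nonempty admissible set $A$ if and only if it has an $A$-core.*

We look for a random junction tree that is likely to reach $A$, whatever $A$ may be. The following procedure uses the standard decomposition of a graph at a root clique; compare [6].

**Root-first sampler.** The input is a decomposable graph $H$ and a complete set $s$ that is not a clique.

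*Step 1.* Draw a root $R$ uniformly among the cliques of $H$ containing $s$.

*Step 2.* For each component $D$ of $H-R$, let $s_D$ be the set of vertices of $R$ with a neighbour in $D$, and let $H_D=H[D\cup s_D]$.

*Step 3.* Apply the procedure independently to each pair $(H_D,s_D)$, and link the roots of the resulting trees to $R$.

**Theorem 1.**

(i) *Let $G$ be decomposable with $n$ vertices. On input $(G,\emptyset)$, the root-first sampler returns a junction tree of $G$ that reaches any given admissible set with probability at least $4^{-n/5}$. Moreover, some set of at most $\lceil n4^{n/5}\rceil$ junction trees reaches all admissible sets.*

(ii) *Let $n=5q$ with $q\ge2$, and let $G$ consist of $q$ disjoint stars with four leaves each. There are $4^{n/5}$ admissible sets no two of which are reached by the same tree. Hence no distribution on $\mathsf J(G)$ improves the probability in (i).*

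A natural modification of the JTE is to redraw the junction tree uniformly before each expansion. This can be far from optimal.

**Proposition 2.** *For all large $n$, there are a decomposable graph $G$ on $n$ vertices and an admissible set that is reached by a fraction at most $(\log n/n)^ne^{O(n)}$ of $\mathsf J(G)$.*

## 4 Following a graph through repeated expansions

Over several steps, a tree has to anticipate several new vertices at once.

**Example 1.** Let $G$ be the path $v_1,v_2,\dots,v_{2m-1}$, with the odd-numbered vertices added first. Then $G_m$ is edgeless and has $m^{m-2}$ junction trees. The only junction tree of $G$ is a path. No later vertex is isolated when it is added, so the tree at time $m$ must be a contraction of that path. Only the tree $\{v_1\},\{v_3\},\dots,\{v_{2m-1}\}$ therefore leads to $G$.

Our model is generous to the sampler, which is told the neighbours of each new vertex and has unlimited computing power.

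**Definition 2.** An *$(N,b)$-sampler* is a randomised procedure that knows $n$ and is shown $G_1,\dots,G_n$ in turn, where $G$ is decomposable. After seeing $G_m$, it holds a set $\mathsf P_m\subseteq\mathsf J(G_m)$ of at most $N$ trees. Each tree in $\mathsf P_{m+1}$ must be an expansion of a junction tree of $G_m$ obtained from a member of $\mathsf P_m$ by replacing at most $b$ links. The replacements may depend on $G_{m+1}$. The sampler *succeeds* if $\mathsf P_n\neq\emptyset$.

### 4.1 Arbitrary order

Let $N_b(n)$ be the least $N$ for which some $(N,b)$-sampler succeeds with probability at least $2/3$ on every decomposable graph with vertices $y_1,\dots,y_n$.

**Theorem 2.**

(i) *Suppose that $x=n/(b+3)\ge e$, and put $r=\lfloor x/\log x\rfloor$. For every $(N,b)$-sampler there is a disjoint union of stars on which it succeeds with probability at most $N(2e/r)^n$.*

(ii) *For all large $n$,*
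$$\Big(\frac{n}{17\log n}\Big)^n\le N_0(n)\le\Big(\frac{4n}{\log n}\Big)^n .$$

(iii) *For $b\ge1$, we have $N_b(n)\le(4\lceil n/b\rceil)^n$.*

*In particular, $\log N_b(n)\sim n\log\frac n{b+1}$ whenever $b=o(n)$.*

For the upper bounds we start from a junction tree of $G$ in which every link is attached as near to the root as possible. We show that a collapse creates at most one new node at which this fails, and that there are few trees with few such nodes.

### 4.2 Random order

The orders used so far are deliberately unfavourable. Suppose now that the names $y_1,\dots,y_n$ are assigned to the vertices of $G$ uniformly at random. Let $N^{\mathrm{rand}}(n)$ be the least $N$ for which some $(N,0)$-sampler succeeds with probability at least $2/3$ for every decomposable $G$, where the probability includes the order. The *fan* consists of a path on $n-1$ vertices and a *hub* adjacent to all of them.

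**Theorem 3.** *Let the order be uniformly random and fix $\varepsilon>0$.*

(i) *Some $(N,0)$-sampler with $N\le n^{n/4}(\log n)^{O(n)}$ succeeds with probability $1-o(1)$, uniformly over all decomposable graphs on $n$ vertices.*

(ii) *If $N\le n^{(1/4-\varepsilon)n}$, every $(N,0)$-sampler succeeds on the fan with probability at most $1/2+o(1)$.*

(iii) *If $\log N\le(1/3-\varepsilon)n^{2/3}\log n$, every $(N,0)$-sampler succeeds on the $n$-vertex path with probability at most $1/8+o(1)$.*

*In particular, $N^{\mathrm{rand}}(n)=n^{(1/4+o(1))n}$.*

## 5 Applications to sequential Monte Carlo sampling

The sampler in [11, Algorithm 2] approximates unnormalised targets $\gamma_m$ on junction trees, with total masses $Z_m$. At each step it selects $N$ particles in proportion to their weights, expands them and assigns new weights. This yields a random measure $\gamma_m^N$, proportional to the weighted particle sample, with $\mathbb E\gamma_m^N=\gamma_m$. Its total mass $\widehat Z_m$ estimates $Z_m$.

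Consider a target concentrated on one graph $G$, and guide the sampler by the exact marginals of the graph:
$$\gamma_m(T)=\frac{\mathbf 1\{g(T)=G_m\}}{\mu(G_m)},\qquad Z_m=1. \tag{5.1}$$
The particles of positive weight then form an $(N,0)$-sampler. This remains true for any proposals supported on expansions and any backward kernels, as long as the step to time $m$ depends on $G$ only through $G_m$. Theorems 2(i) and 3(ii) give the following.

**Corollary 1.** *Consider any such SMC sampler with targets (5.1). If $N\le(n/(18\log n))^n$, there is a forest for which $\widehat Z_n=0$ with probability $1-o(1)$. If $N\le n^{(1/4-\varepsilon)n}$ and $G$ is the fan in uniformly random order, then $\widehat Z_n=0$ with probability at least $1/2-o(1)$.*

**Example 2.** This cost is due to the junction trees. Let the particles be graphs instead, with the same targets on graphs. Propose the neighbourhood of $y_{m+1}$ by drawing its size uniformly from $\{0,\dots,m\}$ and then a uniform subset of that size. For the fan, in any order, the correct size is $m$ or at most $3$. A proposal is therefore correct with probability at least $n^{-4}$, and $n^5$ particles arrive at $G$ with probability at least $1-ne^{-n}$.

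A related bound holds for general targets, including posterior distributions, and for kernels that may depend on all of $G$. Let $\theta_m(G)$ be the fraction of $\mathsf J(G_m)$ from which a junction tree of $G$ can be obtained by expansions.

**Proposition 3.** *Suppose that the proposals are supported on expansions, that $\gamma_m^N$ is unbiased, and that $\gamma_m(T)$ depends only on $g(T)$. Then, for every decomposable $G$ on $n>m$ vertices and every $\delta>0$,*
$$\mathbb P\big(\widehat Z_m\ge\delta Z_m\text{ and some particle at time }n\text{ has graph }G\big)\le N\theta_m(G)/\delta .$$

For the path of Example 1, $\theta_m(G)=m^{2-m}$. Thus, whatever the data, a sampler of this kind with $N=o(m^{m-2})$ is unlikely both to estimate $Z_m$ within a constant factor and to produce this Markov chain graph.

## 6 Discussion

The full-support theorem of [11] cannot be strengthened to a guarantee for every graph and every order with $e^{O(n)}$ trees. Neither a random order nor $o(n)$ link replacements per step gives such a guarantee. Redrawing all trees with the root-first sampler before each step does. By Theorem 1(ii), no redrawing rule applied before the new vertex is known has a smaller exponential base than $4^{1/5}$.

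The results have two limitations. The upper bounds count stored trees, and say nothing about running time or the variance of importance weights. The lower bounds assume one vertex order, not chosen by the sampler. If the earlier neighbours of every vertex form a complete set, Proposition 1 shows that a single tree suffices. In [12] each particle carries its own order, on which selection can act. Our theorems do not cover that scheme.

## Appendix A: Proofs and lemmas

### A.1 Collapses and cores

**Lemma 1.** *Let $T$ be a collapse of $T_+$ at $y$, and let $\varphi$ map each node of $T_+$ to the node that it becomes. Then $T\in\mathsf J(g(T_+)-y)$. Its links are the uncontracted links of $T_+$, with $y$ removed from their separators. If $y\notin s$, the nodes of $T$ containing $s$ are the images of the nodes of $T_+$ containing $s$.*

*Proof.* Deleting $y$ from all nodes preserves the subtree property. So does contracting a node $d$ into a neighbour $c\supseteq d$. Such a contraction changes no other separator, since $c\cap c'=d\cap c'$ for every other neighbour $c'$ of $d$.

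The nodes of $T_+$ without $y$ remain cliques. A relabelled set $d$ lies in no other node of $T_+$, since otherwise it would lie in a neighbour, so it is a clique as well. Every complete set of $g(T_+)-y$ lies in a node of $T$, so all cliques occur. Finally, $\varphi(c)\supseteq c\setminus\{y\}$, with equality for some $c$ in every fibre of $\varphi$. This gives the last assertion. ∎

*Proof of Proposition 1.* The nodes of $T_+\in\mathsf J(G^A)$ containing the new vertex $y$ are the sets $d\cup\{y\}$, where $d$ is a clique of $G[A]$. By Lemma 1, their images in a collapse form a subtree with separators in $A$. The image $c$ of $d\cup\{y\}$ satisfies $c\cap A=d$, by maximality of $d$. This subtree is therefore an $A$-core.

Conversely, let the JTE draw an $A$-core and choose $d=c\cap A$ at each of its nodes. This set contains the separators of the core at $c$. It equals none of them, because distinct cliques of $G[A]$ are not nested. The choice is thus allowed, and it joins $y$ exactly to $A$. ∎

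### A.2 One expansion

**Lemma 2.** *Let $R$ be a clique of a decomposable graph $H$, and let $D$ be a component of $H-R$.*

(i) *In any junction tree of $H$, the nodes meeting $D$ form a subtree. Its node $R_D$ nearest to $R$ contains $s_D$. In particular, $s_D$ is a proper subset of both $R$ and $R_D$.*

(ii) *The cliques of $H_D$ are the cliques of $H$ meeting $D$, and there are at most $|D|$ of them.*

*Proof.* The subtrees of adjacent vertices intersect and $D$ is connected, so the nodes meeting $D$ form a subtree. A vertex of $s_D$ lies in $R$ and in a node of this subtree, and hence in $R_D$. Since $R_D\ne R$, (i) follows.

A complete set meeting $D$ lies in $D\cup s_D$. By (i), no clique of $H_D$ lies inside $s_D$. Together these facts identify the cliques of $H_D$. If the junction tree is rooted at $R$, their residuals are disjoint nonempty subsets of $D$. ∎

*Proof of Theorem 1(i).* By Lemma 2, every recursive call has a valid input and every clique of $H$ occurs once in the output. The root of the tree for $H_D$ contains $s_D=V(H_D)\cap R$. The output is therefore a junction tree, by induction.

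Put $\lambda=4^{1/5}$. Then
$$\lambda^{j+1}\ge j\qquad\text{for all integers }j\ge1. \tag{A.1}$$
This is checked directly for $j\le4$ and follows for larger $j$ from $\lambda>5/4$. It plays the role that $3^{j/3}\ge j$ has in the bound of Moon and Moser [10].

We prove the following claim by induction on $h=|V(H)\setminus s|$.

> Suppose that $H-s$ is connected, that $A\supseteq s$ is admissible for $H$, and that $s$ is complete but is not a clique of $H[A]$. Then, with probability at least $\lambda^{-h}$, the output on $(H,s)$ has an $A$-core containing its root.

Call this event *success*. Fix a junction tree $T^*$ of $H$ with an $A$-core $T'$, and take the nodes $R_D$ of Lemma 2 in $T^*$. Call the cliques of $H$ containing $s$ *entries*, and call an entry *good* if it belongs to $T'$. A good entry exists because $s$ lies in a clique of $H[A]$.

*Step 1: success from a good root.* Let $R$ be good, let $D$ be a component of $H-R$ meeting $A$, and put $A_D=A\cap V(H_D)$. A vertex of $A\cap D$ lies in some node of $T'$. The path from that node to $R$ stays in $T'$ and passes through $R_D$. Hence
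$$R_D\text{ is a node of }T'. \tag{A.2}$$
The separators of $T'$ lie in $A$, so $s_D\subseteq R\cap R_D\subseteq A$. The sets $R\cap A$ and $R_D\cap A$ are distinct cliques of $H[A]$ containing $s_D$. It follows that $s_D\subsetneq R_D\cap A\subseteq A_D$, so $s_D$ is not a clique of $H[A_D]$. Also, $A_D$ is admissible for $H_D$, because decomposability passes to induced subgraphs. The induction hypothesis thus applies to $(H_D,s_D,A_D)$.

Every clique of $H[A]$ other than $R\cap A$ meets exactly one component $D$. Those meeting $D$ are precisely the cliques of $H[A_D]$, since none of the latter lies inside $s_D$. Suppose that the recursive calls succeed for all $D$ meeting $A$. Their cores are joined to $R$ by links with separators $s_D\subseteq A$, and so form an $A$-core together with $R$.

Let $w_R$ be the total number of vertices in the components of $H-R$ that miss $A$. We have shown that
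$$\mathbb P(\text{success}\mid\text{root }R)\ge\prod_{D:\,D\cap A\ne\emptyset}\lambda^{-|D|}=\lambda^{-h}\lambda^{|R\setminus s|+w_R}. \tag{A.3}$$

*Step 2: counting the entries.* Assign each entry $X$ to the node $R$ of $T'$ nearest to it in $T^*$. This node lies on the path from $X$ to a good entry, so it contains $s$ and is good.

If $X\ne R$, then $X$ meets a component $D$ of $H-R$, and $R_D$ lies on the path from $X$ to $R$. By the choice of $R$, the node $R_D$ is not in $T'$. Hence $D$ misses $A$, by (A.2). By Lemma 2(ii), the number $k_R$ of entries assigned to $R$ satisfies
$$k_R\le1+w_R .$$
The total number of entries is $k=\sum_{R\text{ good}}k_R$, and each is drawn with probability $1/k$. It therefore suffices to prove that
$$\mathbb P(\text{success}\mid\text{root }R)\ge k_R\lambda^{-h}\quad\text{for every good }R. \tag{A.4}$$

*Step 3: completing the induction.* If $|R\setminus s|\ge2$, then (A.4) follows from (A.3) and (A.1) with $j=1+w_R$.

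Otherwise $R=s\cup\{u\}$, and we show that $R$ is the only entry. Another entry would meet a component $D$ of $H-R$ with $s\subseteq s_D$. Since $H-s$ is connected, also $u\in s_D$. Then $s_D=R$, contrary to Lemma 2(i). Thus $k_R=1$, and (A.4) follows from (A.3). The claim is proved.

*Step 4: the input $(G,\emptyset)$.* Every tree reaches every set with at most one vertex, so assume $|A|\ge2$. Connectedness of $H-s$ was used only in the second case of Step 3. It remains to establish (A.4) when $R=\{u\}$, where $u\in A$ is isolated in $G$.

If $A$ contains a second isolated vertex $u'$, the call for $D=\{u'\}$ succeeds with probability one. This improves (A.3) by a factor $\lambda$, and (A.1) applies as before.

If $u$ is the only isolated vertex in $A$, then $T'$ has another node $R'$. All links at $\{u\}$ have empty separators, so those outside $T'$ can be moved from $\{u\}$ to $R'$. We may take $T^*$ to have this form from the outset. Then $k_{\{u\}}=1$, and (A.4) holds.

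Finally, $\lceil n4^{n/5}\rceil$ independent trees all fail to reach a given admissible set with probability at most $e^{-n}$. There are at most $2^n$ admissible sets, so with positive probability all of them are reached. ∎

*Proof of Theorem 1(ii).* Let $A$ consist of one leaf from each star. There are $4^q$ such sets, and each is admissible because $G^A$ is a tree. An $A$-core must consist of the $q$ cliques containing the chosen leaves. In any junction tree of $G$, the cliques of each star form a subtree, so exactly $q-1$ links join different stars. These must be the links of the core. Since $q\ge2$, their ends determine $A$. ∎

*Proof of Proposition 2.* Put $h=\lceil\log_2n\rceil$, $t=\lfloor n/\log n\rfloor$ and $k=n-2h-t$. Take a complete set $K$ of size $2h$ and pairwise nonadjacent vertices $u_1,\dots,u_t,v_1,\dots,v_k$. Join each $u_j$ to all of $K$, and join the $v_i$ to distinct $h$-element subsets $s_i$ of $K$. This is possible since $\binom{2h}h\ge n$.

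The cliques are the sets $K\cup\{u_j\}$ and $s_i\cup\{v_i\}$. In a junction tree the former make up a subtree. They are the only cliques besides $s_i\cup\{v_i\}$ that contain $s_i$, so $s_i\cup\{v_i\}$ is linked to one of them. This accounts for all links, and every tree of this form is a junction tree.

Let $A=K\cup\{u_1,v_1,\dots,v_k\}$. The vertices of $G^A$ split into a complete set and an independent set, so $A$ is admissible. An $A$-core must consist of $K\cup\{u_1\}$ and all the $s_i\cup\{v_i\}$. It exists exactly when each of the latter is linked to $K\cup\{u_1\}$. The fraction of such trees is $t^{-k}=(\log n/n)^ne^{O(n)}$. ∎

### A.3 Repeated expansions

*Proof of Theorem 2(i).* We average over a random input, as in [14]. Put $m=n-r$, and note that $2\le r\le n/3$. Let $G_m$ be edgeless. Give $y_i$ colour $i$ for $i\le r$, and colour the other $n-2r$ vertices of $V_m$ independently and uniformly from $\{1,\dots,r\}$. Join $y_{m+j}$ to the vertices of colour $j$. The set $\mathsf P_m$ is independent of the colouring.

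For $\ell\ge m$, each clique of $G_\ell$ contains exactly one vertex of $V_m$, and each such vertex lies in exactly one clique. We may thus regard all junction trees from time $m$ onwards as trees on $V_m$. No $y_{m+j}$ is isolated, and a collapse at $y_{m+j}$ only relabels nodes. As trees on $V_m$, they therefore change only through link replacements, of which there are at most $br$ along any line of descent.

In a junction tree of $G$, each colour class is a subtree, so exactly $r-1$ links join different colours. Success therefore requires a tree in $\mathsf P_m$ with at most $(b+1)r-1$ such links. A fixed tree has this property for at most $2^nr^{(b+1)r}$ colourings: choose these links, and then a colour for each component left by their removal. Hence
$$\mathbb P(\text{success})\le N2^nr^{(b+1)r-(n-2r)}=N2^nr^{(b+3)r-n}\le N(2e/r)^n,$$
because $(b+3)r\log r\le n$. The same bound holds for some fixed colouring. ∎

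For the upper bounds, call the link from a node $c$ to its parent *regular* if that parent is $\operatorname{top}(s(c))$. A *defect* is a node that is the parent in at least one irregular link. The *profile* of a rooted junction tree consists of its root and the map $c\mapsto s(c)$.

The profile determines $\operatorname{top}(s)$, which is the unique node $c\supseteq s$ that is the root or satisfies $s\not\subseteq s(c)$. A rooted junction tree is therefore determined by its profile and its irregular links.

**Lemma 3.** *Replacing the link from $c$ to its parent by a link from $c$ to $\operatorname{top}(s(c))$ gives a junction tree with the same profile. In particular, every decomposable graph has a rooted junction tree without defects.*

*Proof.* The branch consisting of $c$ and its descendants shares exactly the vertices of $s(c)$ with the rest of the tree. The node $\operatorname{top}(s(c))$ lies outside this branch and contains $s(c)$. The new tree is thus a junction tree in which $s(c)$ is unchanged. The new link is regular and all other links keep their status, so repeating the operation removes all irregular links. ∎

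**Lemma 4.** *The rooted junction trees of a decomposable graph on $m$ vertices have at most $2^{m-1}$ profiles. At most $(4(r+1))^m$ of these trees have at most $r$ defects.*

*Proof.* Let $k_s$ be the multiplicity of the separator $s$, so that $\sum_sk_s\le m-1$. Reveal the sets $\{c:s(c)=s\}$ in order of decreasing $|s|$. When $s$ is reached, we know which nodes satisfy $s(c)\supsetneq s$. The other nodes containing $s$ are $\operatorname{top}(s)$ and the $k_s$ nodes with $s(c)=s$. There are thus at most $k_s+1\le2^{k_s}$ possibilities at this stage. The root is the node left over at the end. This proves the first assertion.

Given the profile, there are at most $2^m$ choices for the set of defects. The parent of each non-root node $c$ is then $\operatorname{top}(s(c))$ or one of at most $r$ defects. ∎

If $T_+$ is rooted, we root a collapse $T$ at the image of its root. By Lemma 1,
$$\operatorname{top}_T(s)=\varphi(\operatorname{top}_{T_+}(s))\qquad\text{for complete sets }s\not\ni y. \tag{A.5}$$

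**Lemma 5.** *A collapse increases the number of defects by at most one.*

*Proof.* Consider an uncontracted regular link of $T_+$ from $c$ to a parent $p\neq\operatorname{top}(y)$. We claim that $p=\operatorname{top}(s(c)\setminus\{y\})$ in $T_+$. This is clear if $y\notin s(c)$. Otherwise $y\in p$, so $p$ has a parent containing $y$. That parent does not contain $s(c)$, and hence does not contain $s(c)\setminus\{y\}$, which proves the claim.

By (A.5), the link is regular in $T$. Every defect of $T$ is therefore the image of $\operatorname{top}(y)$ or of a defect of $T_+$. ∎

All our samplers are of one kind. We specify lists $\mathsf L_m\subseteq\mathsf J(G_m)$ that depend only on $G_m$ and $n$. We set $\mathsf P_1=\mathsf L_1$, and let $\mathsf P_{m+1}$ consist of all members of $\mathsf L_{m+1}$ obtainable from $\mathsf P_m$. This sampler succeeds whenever there is a sequence $T_m\in\mathsf L_m$, $1\le m\le n$, with permitted transitions.

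*Proof of Theorem 2(ii) and (iii).* For $b=0$ and large $n$, the number $r$ in (i) is at least $n/(3\log n)$. Since $6e<17$, the lower bound in (ii) follows.

For the upper bound, take $T_n\in\mathsf J(G)$ rooted without defects, and let $T_m$ be any collapse of $T_{m+1}$ at $y_{m+1}$. By Lemma 5, $T_m$ has at most $j=n-m$ defects. Let $\mathsf L_m$ consist of the trees that can be rooted with at most $j$ defects. By Lemma 4, $|\mathsf L_m|\le4^n(j+1)^{n-j}$.

Write $j+1=tn/\log n$. If $t\le1$, the required bound is immediate. If $t>1$ and $n$ is large, then $j\log(j+1)\ge tn/2$, so
$$(j+1)^{n-j}\le(n/\log n)^n\,(te^{-t/2})^n\le(n/\log n)^n .$$

For (iii), put $r=\lceil n/b\rceil$ and start from the same $T_n$. Suppose that $T_{m+1}$ has fewer than $r$ defects, and let $\widetilde T_m$ be a collapse of it. If $\widetilde T_m$ has fewer than $r$ defects, put $T_m=\widetilde T_m$. Otherwise it has exactly $r$, and one of them is the parent in at most $n/r\le b$ irregular links. Make these links regular by Lemma 3, and call the result $T_m$.

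In both cases $T_m$ has fewer than $r$ defects, and the transition from $T_m$ to $T_{m+1}$ is permitted. By Lemma 4, the lists of trees that can be rooted with fewer than $r$ defects have size at most $(4r)^n$.

The asymptotic formula for $\log N_b(n)$ follows by combining (i), (ii) and (iii). ∎

### A.4 Random order

We use the bounded-differences inequality [9]. If $W$ is a function of independent variables, and changing the $i$th variable changes $W$ by at most $\delta_i$, then
$$\mathbb P(W\ge\mathbb EW+t)\le\exp\Big(-2t^2\Big/\sum_i\delta_i^2\Big).$$
To apply it to the random set $V_m$, we include each vertex independently with probability $m/n$ and condition on obtaining exactly $m$ vertices. This event has probability at least $1/(n+1)$, because $m$ is the mode of the binomial distribution.

*Proof of Theorem 3(i).* Before drawing the order, fix a rooted $T\in\mathsf J(G)$ without defects. For every non-root node $c$ with $s(c)\ne\emptyset$, regularity provides a vertex $a(c)\in s(c)$ in the residual of its parent. If $s(c)=\emptyset$, the parent is the root.

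Order each residual arbitrarily, and let $f(v)$ be the vertex preceding $v$ in its residual. If $v$ comes first in the residual of $c$, put $f(v)=a(c)$ when this is defined, and leave $f(v)$ undefined otherwise.

Put $L=\log^4n$. Call a vertex $w$ *heavy* if $|f^{-1}(w)|>n/L$, and *light* otherwise. There are at most $L$ heavy vertices. Define
$$W_m=|\{u\in V_m: f(u)\text{ is defined, light and outside }V_m\}| .$$

Under independent inclusion, $\mathbb EW_m\le n/4$. The membership of a vertex $w$ affects $W_m$ by at most $\delta_w=1+|f^{-1}(w)|$ if $w$ is light, and by at most $\delta_w=1$ if it is heavy. For large $n$ we have $\sum\delta_w\le2n$ and $\max\delta_w\le2n/L$, so $\sum\delta_w^2\le4n^2/L$. Under the random order it follows that
$$\mathbb P\Big(\max_mW_m>\frac n4+\frac n{\log n}\Big)\le n(n+1)e^{-(\log n)^2/2}=o(1). \tag{A.6}$$

Put $T_n=T$, and obtain $T_{n-1},\dots,T_1$ by successive collapses. Fix $m$, and let $\varphi$ be the composite map from the nodes of $T$ to those of $T_m$. Its fibres are subtrees, and (A.5) holds for complete subsets of $V_m$. Let $Y$ be the set of nodes $\varphi(\operatorname{top}_T(w))$ with $w$ heavy. We claim that
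$$\text{at most }W_m+L\text{ irregular links of }T_m\text{ have their parent outside }Y. \tag{A.7}$$

Consider a link of $T$, from $c$ to its parent $p$, that survives as an irregular link of $T_m$. Then $s(c)\ne\emptyset$ and $a(c)\notin V_m$. Indeed, otherwise $p=\operatorname{top}_T(s(c)\cap V_m)$, and the link would be regular by (A.5).

Choose a vertex $v\in V_m$ in the residual of $\varphi(c)$. By (A.5), $\operatorname{top}_T(v)$ lies in the same fibre as $c$, and $c$ is the node of this fibre nearest to the root. Iterating $f$ from $v$ leads through the residuals on the path from $\operatorname{top}_T(v)$ to $c$, and then to $a(c)$. All these steps are defined, since a proper descendant of $c$ is not a child of the root and so has a nonempty separator.

This sequence starts in $V_m$ and ends outside it. It therefore contains a vertex $u\in V_m$ with $f(u)\notin V_m$ and with $\operatorname{top}_T(u)$ in the fibre of $c$. Different links give different fibres, and hence different vertices $u$.

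At most $W_m$ links have $f(u)$ light. If $f(u)$ is heavy, then $\varphi(c)\in Y$ or $\varphi(p)\in Y$, because $\operatorname{top}_T(f(u))$ lies in the fibre of $c$ or equals $p$. The first alternative holds for at most $L$ links. This proves (A.7).

Put $M=n/4+n/\log n+L$. Let $\mathsf L_m$ consist of the trees in $\mathsf J(G_m)$ that have a root and a set $Y$ of at most $L$ nodes such that at most $M$ irregular links have their parent outside $Y$. By (A.6) and (A.7), the corresponding sampler succeeds with probability $1-o(1)$.

To specify a member of $\mathsf L_m$, give its profile and $Y$. For each node, state whether its link is regular, goes to a specified member of $Y$, or is exceptional. Then give the parents in the exceptional links. By Lemma 4,
$$|\mathsf L_m|\le4^n(L+2)^nn^M=n^{n/4}(\log n)^{O(n)} .\qquad∎$$

*Proof of Theorem 3(ii) and (iii).* The path and the fan each have a unique junction tree, which is a path. Indeed, every inner vertex of the underlying path lies in exactly two cliques, and these must be linked.

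Fix $m$. Call a vertex *early* if it lies in $V_m$, and *late* otherwise. A *segment* is a maximal run of early vertices along the underlying path. Let $q$ be the number of segments, and let $E$ be the event that no late vertex is isolated when it is added.

On $E$, the ancestor at time $m$ of a junction tree of $G$ is obtained from it by collapses. By Lemma 1, this ancestor is a path along which the segments occur in their true order. No clique meets two segments, so a given tree is consistent with at most two orders of the segments.

Now condition on the name of the hub, if there is one, on the set of segments as sequences of names, and on the sequences of late names before, between and after the segments. This determines $G_1,\dots,G_m$, while the order of the $q$ segments remains uniform. For every integer $q_0$ we obtain
$$\mathbb P(\text{success})\le\mathbb P(E^c)+\mathbb P(q<q_0)+2N/q_0!. \tag{A.8}$$

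We may assume $\varepsilon<1/4$. For the fan, take $m=\lfloor n/2\rfloor$. The event $E$ holds if the hub is early, so $\mathbb P(E^c)\le1/2+o(1)$. Under independent inclusion, $q$ has mean $n/4+O(1)$, and each vertex affects it by at most one. The bounded-differences inequality gives $\mathbb P(q<q_0)=o(1)$ for $q_0=\lfloor(1/4-\varepsilon/2)n\rfloor$. Since $N=o(q_0!)$, (ii) follows from (A.8).

For the path, take $m=n-r$ with $r=\lfloor n^{2/3}/2\rfloor$. If $E$ fails, then an end vertex is late or three consecutive vertices are late. Thus
$$\mathbb P(E^c)\le2r/n+n(r/n)^3\le1/8+o(1).$$
The number $B$ of adjacent late pairs has mean at most $r^2/n=o(r)$, and $q\ge r-B-1$. Markov's inequality gives $\mathbb P(q<q_0)=o(1)$ for $q_0=\lfloor(1-\varepsilon)r\rfloor$. Since $\log q_0!\sim\frac{1-\varepsilon}3n^{2/3}\log n$, we again have $N=o(q_0!)$, and (iii) follows. ∎

### A.5 General targets

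*Proof of Proposition 3.* Let $\mathsf B\subseteq\mathsf J(G_m)$ be the set of trees from which a junction tree of $G$ can be obtained by expansions. Since $\gamma_m$ is constant on $\mathsf J(G_m)$, we have $\gamma_m(\mathsf B)\le\theta_m(G)Z_m$.

A particle with graph $G$ must descend from a tree in $\mathsf B$ selected at time $m$. Given the run up to that selection, the expected number of selected trees in $\mathsf B$ is $N\gamma_m^N(\mathsf B)/\widehat Z_m$. The probability in question is therefore at most
$$\frac{N\,\mathbb E\gamma_m^N(\mathsf B)}{\delta Z_m}\le\frac{N\theta_m(G)}\delta .\qquad∎$$
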